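# A Short Proof of a Corrected Robustness Theorem for the Multiscale Strip Construction

Claude

*Autonomous unpublished manuscript*

**Summary.** The main theorem of Lerman, McQuown and Mishra on the Multiscale Strip Construction (MSC) bounds influence and bias on more than a $1-\alpha_0$ fraction of the data. We show that it is false as printed, and give a short proof of a corrected form based on one quantity that is additive over dyadic children. We assume that the root interval does not stop and that its line, if used, is close to all the data. Influence refers to the local slope, as in the original proof. For one grid we obtain a fraction of at least $1-\alpha_0$, the original bias bound, and half the original influence bound. For $n_{\rm sh}$ shifted grids the fraction is $1-n_{\rm sh}\alpha_0$, which is sharp for one and two grids. An explicit example shows why each correction is needed.

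*Keywords:* Robust regression, Influence function, Stopping time, Dyadic grids

## 1. Introduction

The Multiscale Strip Construction fits a curve by local regressions on shrinking dyadic intervals, discarding distant points along the way. It was developed for microarray data (Lerman et al., 2003, 2007). Lerman, McQuown and Mishra (n.d.), cited below as LMM, extended it to curves in any dimension. Their Theorem 3.1 asserts that empirical influence and empirical bias are both controlled at more than $(1-\alpha_0)N$ of the $N$ data points. The only proof we know of is in their Appendix C.

This paper gives a simpler proof. One identity between an interval and its two children counts the retained points. The nesting of the cylinders then gives both pointwise bounds, with no separate treatment of the two types of stopping interval.

We do not prove the theorem verbatim, because in that form it is false. Four corrections are needed.

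1. The root needs a hypothesis, which the argument of LMM uses tacitly.
2. The inequality for the number of points cannot always be strict.
3. Influence must be understood as in the proof of LMM, which concerns a local slope. It cannot be understood as in their displayed definition.
4. Averaging over shifted grids can enlarge the exceptional set. LMM write out the proof for one grid only.

Theorem 3.1 below contains all that the original argument establishes, with a better influence constant. Proposition 3.1 gives a substitute bound for the displayed definition, when no test in the algorithm ends in a tie.

The idea that accumulated outlier fractions pay for the discarded points belongs to LMM, and our identity is a local form of their double counting. Replacing a sum over a dyadic tree by a relation between parent and children is the standard device of the Bellman function method (Nazarov et al., 2001). The influence formulas for least squares are classical (Cook and Weisberg, 1982). We derive them where they are needed, so the proofs depend on no outside result.

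Section 2 recalls the construction and Section 3 states the results. Section 4 contains the counterexamples, and Section 5 some further remarks. The two appendices contain the proofs.

## 2. Description of the MSC Method

The data $E$ consist of $N$ points $z=(x,\mathbf y)\in\mathbb R\times\mathbb R^D$, with repetitions allowed. We write $|A|$ for the number of data points in $A$, and $\|\cdot\|$ for the Euclidean norm. The parameters are $0<\alpha_0<1$, $c_0>0$, $\lambda_0>0$ and positive integers $n_0$, $\ell_0$, $n_{\rm sh}$.

We treat the basic algorithm of LMM, without its optional quantile trimming or the variant in their Section 2.5. Their initial subtraction of the global regression line changes no residual, so we keep the original coordinates.

### 2.1. Intervals, regions and lines

A grid is generated by repeatedly halving a half-open root interval $Q_0$ that contains all the abscissae. An interval $Q$ has length $\ell(Q)$, children $Q_L,Q_R$, and parent $P_Q$, with $P_{Q_0}=Q_0$. Put $\mathrm{Str}(Q)=Q\times\mathbb R^D$ and $R(Q_0)=\mathrm{Cyl}(Q_0)=\mathrm{Str}(Q_0)$. For $Q\ne Q_0$, put

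$$R(Q)=\mathrm{Str}(Q)\cap\mathrm{Cyl}(P_Q),\qquad \mathrm{Cyl}(Q)=\{(x,\mathbf y)\in R(Q):\|\mathbf y-\mathbf L_Q(x)\|\le c_0\ell(Q)\}. \tag{1}$$

For every $Q$, the function $\mathbf L_Q$ is the least squares line of the data in $R(Q)$, and $\sigma_X^2(Q)$ is the variance of their abscissae (zero if there are none). If the line is not unique, any choice will do, since the fitted values at these data are unique.

### 2.2. Local quantities

The region discarded on passing from $Q$ to its children is

$$\mathrm{Out}(Q)=\mathrm{Cyl}(Q)\setminus\big(\mathrm{Cyl}(Q_L)\cup\mathrm{Cyl}(Q_R)\big).$$

The associated fractions are

$$f_Q=\frac{|\mathrm{Out}(Q)|}{|\mathrm{Str}(Q)|},\qquad F_Q=\sum_{Q'\supseteq Q}f_{Q'}, \tag{2}$$

where the sum is over grid intervals, and $f_Q=0$ if the strip contains no data.

### 2.3. Stopping rules and output

Starting from $Q_0$, the algorithm splits each interval it reaches, unless the interval has level $\ell_0$ or

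$$F_Q>\alpha_0,\qquad\text{or}\qquad|\mathrm{Cyl}(Q)|<n_0,\qquad\text{or}\qquad\sigma_X^2(Q)<\lambda_0\ell(Q)^2. \tag{3}$$

The intervals at which it stops form a partition $\mathcal Q$ of $Q_0$. Let $Q_{\rm stop}(x)$ be the one containing $x$. Following LMM, set

$$\mathcal B=\{Q\in\mathcal Q: F_Q<\alpha_0\ \text{ or }\ \sigma_X^2(Q)<\lambda_0\ell(Q)^2\}.$$

For $Q\in\mathcal Q$, write $Q^*=P_Q$ if $Q\in\mathcal B$, and $Q^*=Q$ otherwise. The estimator for this grid equals $\mathbf L_{Q^*}$ on $Q$. The output $\widetilde{\mathbf C}$ is the average of these estimators over $n_{\rm sh}$ translates of the grid. A superscript $i$ refers to the $i$th translate.

## 3. Properties of the MSC

### Local influence and bias

Fix a grid and a data point $z=(x,\mathbf y)$, and let $Q=Q_{\rm stop}(x)$. Let $\mu$ be the empirical distribution of the data in $R(Q^*)$. Write $\mathbf b(\nu)\in\mathbb R^D$ for the least squares slope under a distribution $\nu$. If $z\in R(Q^*)$, its influence is

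$$\mathrm{IF}(z)=\lim_{\epsilon\to0+}\frac{\mathbf b((1-\epsilon)\mu+\epsilon\delta_z)-\mathbf b(\mu)}{\epsilon}. \tag{4}$$

Otherwise $z$ takes no part in this fit and we set $\mathrm{IF}(z)=0$. The norm of (4) is the quantity estimated in Appendix C.2 of LMM. With several grids, $\mathrm{IF}$ is averaged over the grids, as $\widetilde{\mathbf C}$ is.

We make the following assumption on every grid.

**(A)** The algorithm does not stop at $Q_0$. Moreover, if $Q^*=Q_0$ for some $Q\in\mathcal Q$, then $\|\mathbf y-\mathbf L_{Q_0}(x)\|\le c_0\ell(Q_0)$ for all $(x,\mathbf y)\in E$.

The first part is assumed at the start of the proof in LMM. The second is needed there as well, because $\mathrm{Cyl}(Q_0)$ is unbounded. Both parts hold automatically if no interval of level $0$ or $1$ stops.

**Theorem 3.1.** *Under* (A), *there is a subset $G$ of the data such that*

$$|G|\ge(1-n_{\rm sh}\alpha_0)\,N, \tag{5}$$

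*and every $z=(x,\mathbf y)\in G$ satisfies*

$$\|\mathrm{IF}(z)\|\le\frac{c_0}{\lambda_0} \tag{6}$$

*and*

$$\|\mathbf y-\widetilde{\mathbf C}(x)\|\le\frac{2c_0}{n_{\rm sh}}\sum_{i=1}^{n_{\rm sh}}\ell\big(Q^i_{\rm stop}(x)\big). \tag{7}$$

*Inequality* (5) *is strict whenever $\alpha_0N$ is not an integer.*

The statement in LMM has $|G|>(1-\alpha_0)N$ in place of (5) and $2c_0/\lambda_0$ in (6). Its bias bound is exactly (7).

The proof is in Appendix A. For comparison, LMM build $G$ from two kinds of region and cover its complement by the sets $\mathrm{Out}(Q)$ over the whole tree. They expand the sizes of these sets as sums over projected data and exchange the order of summation. They then apply a quoted influence formula in two cases. Here $G$ is just the union of the stopping cylinders. No set of ancestors or double sum appears, and one estimate serves for all of $G$.

### Influence on the fitted value

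The definition displayed in LMM differs from (4). It contaminates the empirical distribution $P_N$ of all the data and differentiates the fitted value:

$$\mathrm{IF}^{\rm val}(z)=\frac{d}{d\epsilon}\Big|_{\epsilon=0+}\widetilde{\mathbf C}\big((1-\epsilon)P_N+\epsilon\delta_z\big)(x). \tag{8}$$

To run the algorithm on a distribution $P$, we use weighted least squares and replace $|A|$ by $NP(A)$. We say that there are *no ties* if equality occurs in none of the comparisons made in (1), (3) and the definition of $\mathcal B$.

Section 4.3 shows that the printed bound fails for (8). The following substitute is proved in Appendix B.

**Proposition 3.1.** *Assume* (A) *and that there are no ties. Then the set $G$ constructed for Theorem 3.1 satisfies*

$$\sum_{z\in G}\|\mathrm{IF}^{\rm val}(z)\|\le4c_0\,\ell(Q_0)\,N. \tag{9}$$

*In particular, if $\ell(Q_0)=1$, at least $(1-n_{\rm sh}\alpha_0-2\lambda_0)N$ data points satisfy both* (7) *and $\|\mathrm{IF}^{\rm val}(z)\|\le 2c_0/\lambda_0$.*

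## 4. Counterexamples to the Printed Statement

Throughout this section $D=1$, $c_0=1$, $\lambda_0=1/100$ and $n_0=1$.

The first three examples use one grid, with $Q_0=[0,1)$ and abscissae $\frac18,\frac38,\frac58,\frac78$. In each half of $Q_0$ the two abscissae have equal weight. Thus $\sigma_X^2\ge1/64$ at levels $0$ and $1$, and the variance rule does not stop the algorithm there.

### 4.1. The root hypothesis

Take four points with ordinates $3,-3,-3,3$, and let $\ell_0=1$. The root line is zero and each half is fitted exactly. Nothing is discarded, so the root does not stop. Both halves stop with $F_Q=0<\alpha_0$ and hence belong to $\mathcal B$.

Therefore $\widetilde{\mathbf C}=0$. Every residual has size $3$, while the right side of (7) is $1$. The first part of (A) alone is thus insufficient.

### 4.2. Strict inequality

Place the ordinates $\pm\frac1{10}$ and $\pm3$ at each abscissa, and let $\ell_0=2$ and $\alpha_0=\frac12$. By symmetry all fitted values are zero. The root discards the points with ordinate $\pm3$, and nothing else is discarded. Hence $F_Q=\alpha_0$ throughout, the algorithm stops at level $2$, and (A) holds.

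The right side of (7) is $\frac12$, so exactly $(1-\alpha_0)N$ points satisfy (7).

### 4.3. The definition of influence

Place the ordinates $\pm\frac1{10}$ at each abscissa, and take $1999$ copies of each point in the left half. Then $N=8000$. Let $\ell_0=2$ and $\alpha_0=1/4000$. All fitted values are zero, nothing is discarded, and there are no ties. The algorithm stops at level $2$ and uses the lines of level $1$, so (A) holds.

By formula (12) below, each of the four points in the right half has

$$|\mathrm{IF}^{\rm val}|=\frac{8000}{4}\cdot2\cdot\frac1{10}=400>200=\frac{2c_0}{\lambda_0}.$$

Since $\alpha_0N=2$, a set of the asserted size cannot omit all four. Differentiating the slope under the same contamination of $P_N$ does not help, since that derivative has size $1600$.

### 4.4. Shifted grids

Use two grids, with roots $[-9,7)$ and $[-7,9)$, and let $\ell_0=2$. Take $25$ copies of each of

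$$(2,12),\quad(4,12),\quad(-2,-12),\quad(-4,-12),$$

and one copy of each of $(0,12)$ and $(0,-12)$. Then $N=102$. Let $\frac1{102}\le\alpha_0<\frac2{102}$.

In the first grid, the left half is fitted exactly by $y=-12$. The line of the right half $[-1,7)$ is $y=(300+36x)/35$, and its cylinder has radius $8$. The point $(0,-12)$ is discarded, and all other residuals are smaller than $4$. The remaining data in each half lie on a horizontal line, so nothing more is discarded. Hence $F_Q=\frac1{102}\le\alpha_0$ throughout.

The variance is $1000/102>256\lambda_0$ at the root and at least $1>64\lambda_0$ in each half. The algorithm therefore stops at level $2$, where intervals have length $4$, and (A) holds.

The map $(x,y)\mapsto(-x,-y)$ preserves the data and exchanges the two grids. Endpoints cause no difficulty, since the relevant ones are odd and the abscissae are even. It follows that $\widetilde{\mathbf C}(0)=0$. Both points above $x=0$ have residual of size $12$, while the right side of (7) is $8$.

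At most $100$ points thus satisfy (7). For $\alpha_0=1/68$ this is less than $(1-\alpha_0)N=100.5$. For $\alpha_0=1/102$ it equals $(1-2\alpha_0)N$, so (5) is sharp for two grids.

## 5. Discussion

**Other fitting and stopping rules:** The proofs of (5) and (7) never use least squares, and they apply to any rule for choosing the lines. Theorem 3.1 also survives the addition of further stopping rules, provided that (A) holds and the stopping intervals of small variance remain in $\mathcal B$.

**A martingale interpretation:** Follow the nested intervals that contain a uniformly chosen data point. The surviving fraction $|\mathrm{Cyl}(Q)|/|\mathrm{Str}(Q)|$ is then a supermartingale. Its compensator in the Doob decomposition is $F_Q-f_Q$. This is the origin of the quantity $m(Q)$ in Appendix A.

**Many shifts:** Running each grid with threshold $\alpha_0/n_{\rm sh}$ restores the fraction $1-\alpha_0$, provided that (A) holds for those runs. We have not determined whether the factor $n_{\rm sh}$ in (5) is optimal when $n_{\rm sh}>2$.

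## A. Proof of Theorem 3.1

It suffices to treat one grid. For several grids, intersect their sets $G$. The complement of the intersection has at most $n_{\rm sh}\lfloor\alpha_0N\rfloor$ points, and (6) and (7) follow on it by the triangle inequality.

For one grid, let $G$ consist of the data in $\bigcup_{Q\in\mathcal Q}\mathrm{Cyl}(Q)$.

### A.1. Proof of equation (5)

Put

$$m(Q)=|\mathrm{Cyl}(Q)|+(F_Q-f_Q)\,|\mathrm{Str}(Q)|.$$

For either child of $Q$, the coefficient in parentheses is $F_Q$. Hence, by (2),

$$m(Q_L)+m(Q_R)=|\mathrm{Cyl}(Q)|-|\mathrm{Out}(Q)|+F_Q|\mathrm{Str}(Q)|=m(Q). \tag{10}$$

The partition $\mathcal Q$ arises from $Q_0$ by successive splits, so

$$N=m(Q_0)=\sum_{Q\in\mathcal Q}m(Q)=|G|+\sum_{Q\in\mathcal Q}F_{P_Q}|\mathrm{Str}(Q)|\le|G|+\alpha_0N.$$

The last step holds because the parent of a stopping interval did not stop. As $N-|G|$ is an integer, it is at most $\lfloor\alpha_0N\rfloor$. This gives (5) and the claim about strictness.

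### A.2. Proof of equations (6) and (7)

Let $z=(x,\mathbf y)\in G$ and $Q=Q_{\rm stop}(x)$. Write $\mathbf r=\mathbf y-\mathbf L_{Q^*}(x)$ and $h=\ell(Q^*)\le2\ell(Q)$. The cylinders are nested, so $z\in\mathrm{Cyl}(Q^*)\subseteq R(Q^*)$. Thus $\|\mathbf r\|\le c_0h$, by (1), or by (A) when $Q^*=Q_0$. This is (7).

Let $\bar x$ and $\sigma^2$ be the mean and variance of the abscissa under $\mu$, and put $d=x-\bar x$. Then $|d|\le h$. Also $\sigma^2\ge\lambda_0h^2$, since $Q^*$ either did not stop or lies in $\mathcal Q\setminus\mathcal B$.

Under $\mu$, the residual from $\mathbf L_{Q^*}$ has mean zero and is uncorrelated with the abscissa. Under $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\delta_z$, their covariance is therefore $(1-\epsilon)\epsilon d\,\mathbf r$, and the abscissa has variance $(1-\epsilon)(\sigma^2+\epsilon d^2)$. The ratio of these is the change of slope:

$$\mathbf b(\mu_\epsilon)-\mathbf b(\mu)=\frac{\epsilon\,d\,\mathbf r}{\sigma^2+\epsilon d^2}. \tag{11}$$

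Consequently

$$\|\mathrm{IF}(z)\|=\frac{|d|\,\|\mathbf r\|}{\sigma^2}\le\frac{h\cdot c_0h}{\lambda_0h^2}=\frac{c_0}{\lambda_0}.\qquad\blacksquare$$

## B. Proof of Proposition 3.1

For (9) it again suffices to treat one grid, by the triangle inequality. Fix $z\in G$, keep the notation of Section A.2, and write $R=R(Q^*)$.

For a fixed sample with positive weights, the fitted values at the data and the variance depend continuously on the weights. So do the weighted counts and fractions. As there are no ties, induction from the root shows that a sufficiently small contamination of $P_N$ changes none of the decisions of the algorithm. In particular, $Q^*$ and the data in $R$ stay the same.

Conditioned on $R$, the distribution $(1-\epsilon)P_N+\epsilon\delta_z$ equals $\mu_\eta$, where

$$\eta=\frac{\epsilon}{(1-\epsilon)|R|/N+\epsilon}=\frac{N}{|R|}\,\epsilon+O(\epsilon^2).$$

Under $\mu_\eta$, the mean abscissa is $\bar x+\eta d$ and the mean residual from $\mathbf L_{Q^*}$ is $\eta\mathbf r$. The fitted value at $x$ thus changes by

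$$\eta\,\mathbf r+(1-\eta)\,d\,\big(\mathbf b(\mu_\eta)-\mathbf b(\mu)\big).$$

Using (11) and differentiating at $\epsilon=0$, we get

$$\mathrm{IF}^{\rm val}(z)=\frac N{|R|}\Big(1+\frac{d^2}{\sigma^2}\Big)\,\mathbf r. \tag{12}$$

The positive numbers $(1+d^2/\sigma^2)/|R|$ are the usual leverages, and by the definition of $\sigma^2$ they sum to $2$ over the data in $R$. On $\mathrm{Cyl}(Q)\subseteq R$ we have $\|\mathbf r\|\le2c_0\ell(Q)$. The data in $\mathrm{Cyl}(Q)$ therefore contribute at most $4c_0\ell(Q)N$ to the left side of (9). Summing over the partition $\mathcal Q$ proves (9).

Finally, for any number of grids, if $\ell(Q_0)=1$ then (9) allows at most $2\lambda_0N$ points of $G$ with $\|\mathrm{IF}^{\rm val}\|>2c_0/\lambda_0$. Removing them from $G$ gives the last assertion. $\blacksquare$

## References

Cook, R. D. and S. Weisberg (1982). *Residuals and Influence in Regression*. London: Chapman & Hall.

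Lerman, G., J. McQuown, A. Blais, B. D. Dynlacht, G. Chen, and B. Mishra (2007). Functional genomics via multiscale analysis: application to gene expression and ChIP-on-chip data. *Bioinformatics 23*(3), 314–320.

Lerman, G., J. McQuown, and B. Mishra (2003). A multi-strip algorithm and its application to gene characterization using DNA-array data. Manuscript, https://cs.nyu.edu/mishra/PUBLICATIONS/03.multistrip.pdf.

Lerman, G., J. McQuown, and B. Mishra (n.d.). Multiscale robust regression, multiscale influence analysis and application to edge detection. Manuscript, https://www-users.cse.umn.edu/~lerman/reports/msc_theory.pdf.

Nazarov, F., S. Treil, and A. Volberg (2001). Bellman function in stochastic control and harmonic analysis. In *Systems, Approximation, Singular Integral Operators, and Related Topics*, Volume 129 of *Operator Theory: Advances and Applications*, pp. 393–423. Basel: Birkhäuser.
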